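\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{defn}{Definition}
\newcommand{\linf}[1]{\lVert #1\rVert_\infty}
\newcommand{\ltwo}[1]{\lVert #1\rVert_2}
\newcommand{\B}{\mathcal B_n}

\title{Necessary and Sufficient Conditions for Sup-Norm Posterior Consistency of Bayesian Model Averaging with $g$-Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparks, Khare and Ghosh (2015) showed that a $g$-prior with data-driven $g$ can give an inconsistent posterior at a sparse coefficient vector when the number of regressors is proportional to the sample size. Their prior retains every regressor. We ask whether averaging over subsets of regressors repairs the inconsistency, and we answer with necessary and sufficient conditions. Averaging repairs their example. With a dense background of weak effects, the repair occurs only above an explicit threshold, which can be infinite however faint the background is. For diverging signals, where the full model is always consistent, averaging can destroy consistency. This happens at arbitrarily slow rates of divergence if the number of nonzero coefficients is a fraction greater than one half of the sample size. Beyond a sharp signal size, it happens for every choice of $g$.
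\end{abstract}

\section{Introduction}

The $g$-prior of Zellner (1986) owes much of its popularity to the closed form that it gives to the marginal likelihood of each subset of regressors. The prior of Zellner and Siow (1980), the empirical Bayes method of George and Foster (2000), and the hyper-$g$-prior of Liang et al.\ (2008) were all proposed for comparing such subsets. The posterior of the coefficients is then an average over submodels.

Sparks, Khare and Ghosh (2015) studied these three treatments of $g$ in the full model, with $p$ regressors, $n$ observations, and $p/n\to\alpha<1$. Take the prior mean to be zero and call the true coefficient vector $\beta_0$. They proved that the empirical Bayes and hyper-$g$ posteriors are inconsistent in the sup norm exactly when $\alpha>0$ and, along some subsequence, $\ltwo{\beta_0}$ has a finite positive limit while $\linf{\beta_0}\not\to0$. Outside this case the Zellner--Siow posterior is also consistent. Their example of failure has a fixed number of nonzero coefficients, which is just the situation for which variable selection is intended. It is therefore natural to ask whether the failure survives model averaging, and whether averaging preserves the consistency that the full model already has.

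We find that averaging changes the answer in both directions. Suppose that $\beta_0$ has at most $s$ nonzero entries and Euclidean norm $r$, in units of the error standard deviation. Put $Q=2+r^2$ and $V=Q^{s/n}$. For an orthogonal design and each of the three treatments of $g$, the model-averaged posterior is consistent at all such $\beta_0$ if and only if
\[
\frac{V\log(nQ)}{n}\to0
\qquad\text{and}\qquad
\frac sn\cdot\frac{rV}{Q\log Q}\to0 .
\]
The second condition can be removed by choosing $g$ differently, but the first cannot. Over the whole class of designs allowed by Sparks et al., the necessary and sufficient condition for the two hierarchical priors is $s\log(1+r)=o(n)$.

Earlier work on model averaging with $g$-priors differs from ours in either the regime or the target. Liang et al.\ (2008) and Li and Clyde (2018) prove consistency of model-averaged prediction and estimation for fixed $p$. Shang and Clayton (2011), Moreno, Gir\'on and Casella (2015), and Yang, Wainwright and Jordan (2016) let $p$ grow, but study recovery of the true subset. Here the nonzero coefficients may be arbitrarily small, so that the subset need not be recoverable. Castillo, Schmidt-Hieber and van der Vaart (2015) obtain sup-norm rates for sparse vectors, using Laplace slabs and a known variance. It is known that normal slabs of fixed scale overshrink large signals (Castillo and van der Vaart, 2012). In our setting both the scale and the variance are learned, and $s$ may be proportional to $n$.

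The closest negative result is the conditional Lindley paradox of Som, Hans and MacEachern (2016). With $n$ and $p$ fixed, sending some coefficients to infinity makes the hyper-$g$-prior discard the others. Theorem~1 below determines exactly how large the signal must be for such an effect to be unavoidable as $n$ grows. For dense vectors the critical size is only polynomial in $n$. To our knowledge, neither this boundary nor those of Theorems~2--4 has been obtained before.

Section~2 sets out the model and determines when some choice of $g$ gives consistency. Section~3 treats data-driven $g$ for bounded signals, and Section~4 does so for signals of arbitrary size. Section~5 allows correlated regressors. Each of these sections closes with a discussion of its theorem. Section~6 summarizes, and all proofs are collected in the Appendix.

\section{Non-Hierarchical Model}

Let $Y=X\beta+e$, where $X$ is a nonrandom $n\times p$ matrix. Dependence on $n$ is usually suppressed. We assume throughout:
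\begin{itemize}
\item[(A1)] $e\sim N_n(0,\sigma^2I_n)$.
\item[(A2)] $2\le p<n$ and $p/n\to\alpha\in[0,1)$.
\item[(A3)] The eigenvalues of $X^TX/n$ are bounded away from $0$ and $\infty$.
\end{itemize}
The design is called \emph{orthogonal} if $X^TX=nI_p$.

A submodel is a set $\gamma\subseteq\{1,\ldots,p\}$, and $k=|\gamma|$. We use the beta-binomial prior (see Scott and Berger, 2010),
\[
\pi(\gamma)=\int_0^1w^k(1-w)^{p-k}\,dw=\frac1{(p+1)\binom pk}\ge4^{-n}.
\]
Given $\gamma$, the coefficients outside $\gamma$ vanish and $\beta_\gamma\sim N_k(0,g\sigma^2(X_\gamma^TX_\gamma)^{-1})$. Finally, $\pi(\sigma^2)=1/\sigma^2$. We denote this Bayesian model by $P_M$.

Let $\hat\beta_\gamma$ and $R_\gamma$ be the least squares estimator and residual sum of squares of submodel $\gamma$. For the full model we write $\hat\beta$ and $S$, and we set $z=\sqrt n\,\hat\beta$. Define
\[
h=1+g,\qquad T_\gamma=\ltwo Y^2-R_\gamma,\qquad
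v=v(\gamma,h)=\frac{R_\gamma+T_\gamma/h}{n}.
\]
The usual conjugate calculation gives $P_M(\gamma\mid g,Y)=\pi(\gamma)L(\gamma,h)/m(h)$, where
\[
L(\gamma,h)=\bigl(v\,h^{k/n}\bigr)^{-n/2},\qquad m(h)=\sum_\gamma\pi(\gamma)L(\gamma,h).
\]
It also gives
\begin{equation}\label{eq:cond}
\sigma^2\mid\gamma,g,Y\sim\frac{nv}{\chi^2_n},\qquad
\beta_\gamma\mid\sigma^2,\gamma,g,Y\sim
N_k\Bigl(\frac gh\hat\beta_\gamma,\ \frac gh\sigma^2(X_\gamma^TX_\gamma)^{-1}\Bigr).
\end{equation}
A \emph{rule for $g$} is any probability distribution on $[0,\infty)$, which may depend on $n$ and on the data. The posterior $P_M(\cdot\mid Y)$ is the average of $P_M(\cdot\mid g,Y)$ under the rule. Constants, plug-in estimates, and posteriors arising from hyperpriors are all rules.

\begin{defn}
Let $P_0$ be the law of the data under the parameters $(\beta_{0n},\sigma_0^2)$. The posterior is consistent at $\beta_0=\beta_{0n}$ if, for each $\epsilon>0$, we have $P_M(\linf{\beta-\beta_0}>\epsilon\mid Y)\to0$ a.s.$(P_0)$.
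\end{defn}

This is the notion used by Sparks et al.\ (2015). After rescaling we may take $\sigma_0=1$. For sequences $2\le s\le p$ and $r\ge0$, let
\[
\B=\{\beta:\ \beta\text{ has at most $s$ nonzero entries and }\ltwo\beta=r\},
\]
\[
Q=2+r^2,\qquad V=Q^{s/n},\qquad a=(1-\alpha)/2 .
\]
The posterior is \emph{consistent on $\B$} if it is consistent at every sequence $\beta_0\in\B$. Any given sequence $\beta_0$ belongs to such a class, with $s=p$. Note that $V\le Q^{1-a}$ for large $n$.

The first lemma lists what we need to know about the data.

\begin{lem}\label{lem:data}
The following hold on a single event of $P_0$-probability one.
\begin{itemize}
\item[(i)] $S/n\to1-\alpha$, $\ltwo e^2/n\to1$, and $\ltwo Y^2/(n+\ltwo{X\beta_0}^2)\to1$.
\item[(ii)] $\linf{\hat\beta-\beta_0}\to0$.
\item[(iii)] Let the design be orthogonal and $\alpha>0$. Along any subsequence on which the empirical distribution of the $\sqrt n\beta_{0i}$ converges weakly to $G$, that of the $z_i$ converges weakly to $G*N(0,1)$.
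\end{itemize}
\end{lem}

From now on, limits of posterior probabilities are understood to hold a.s.$(P_0)$. The next lemma reduces consistency to a statement about $g$. It is a model-averaged counterpart of Lemma~11 of Sparks et al.\ (2015).

\begin{lem}\label{lem:crit}
Let the design be orthogonal.
\begin{itemize}
\item[(i)] For every $g$,
$P_M\bigl(\linf{\beta-\beta_0}\ge\linf{\beta_0}/h-\linf{\hat\beta-\beta_0}\bigm| g,Y\bigr)\ge1/2$.
\item[(ii)] Consider a rule under which $n^{-1}v\log(nh)\to0$ in posterior probability. The posterior is consistent if and only if $\linf{\beta_0}/h\to0$ in posterior probability.
\end{itemize}
\end{lem}

Two of our negative results use the same coefficient vector. Suppose that $\log Q=o(n)$ and $V\to\infty$, and let $\ell=\lceil n/\log Q\rceil$. Then $\ell\to\infty$ and $\ell/s\to0$. Split $\{3,\ldots,s\}$ into a block $B_1$ of size $\ell$ and a block $B_2$ containing the rest. For $\epsilon,\eta\in(0,1]$ and large $n$, define $\beta_0\in\B$ to be positive and constant on each block, zero beyond coordinate $s$, and such that
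\begin{equation}\label{eq:vector}
\beta_{01}=\frac r2,\qquad \beta_{02}=\epsilon,\qquad
\sum_{i\in B_2}\beta_{0i}^2=\eta V,\qquad
\sum_{i\in B_1}\beta_{0i}^2=\frac{3r^2}4-\epsilon^2-\eta V\ge\frac{r^2}2 .
\end{equation}
The posterior mistakes a fixed fraction of $B_2$ for noise, in the following sense.

\begin{lem}\label{lem:absorb}
Let the design be orthogonal, $\log Q=o(n)$, and $V\to\infty$. There are $\eta,c_0>0$, depending only on $\alpha$, such that at the vector \eqref{eq:vector},
\[
\inf_{h\ge r}P_M\bigl(R_\gamma\ge c_0nV\text{ and }p-k\ge c_0s\bigm| g,Y\bigr)\to1 .
\]
\end{lem}

We can now say when consistency is achievable at all.

\begin{thm}\label{thm:any}
Let the design be orthogonal. There is a rule for $g$ whose posterior is consistent on $\B$ if and only if
\begin{equation}\label{C1}
\frac{V\log(nQ)}{n}\to0. \tag{C1}
\end{equation}
If \eqref{C1} holds, a sequence of constants $g_n$ suffices. If it fails, there are $\beta_0\in\B$ and $\epsilon>0$ such that
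\[
\limsup_{n\to\infty}\ \inf_{g\ge0}P_M(\linf{\beta-\beta_0}\ge\epsilon\mid g,Y)\ge1/2\quad\text{a.s.}(P_0).
\]
\end{thm}

\subsection{Interpretations and Implications}

In the full model, a sufficiently large $g_n$ always gives consistency (Sparks et al., 2015, Theorem~1). Under model averaging this remedy is lost. If \eqref{C1} fails, then even a statistician who chooses $g$ with knowledge of $\beta_0$ cannot obtain consistency on $\B$. A small $g$ shrinks the largest coefficient, and a large $g$ removes a coefficient of constant size.

For bounded $s$, condition \eqref{C1} says that $\log r=o(n)$. The effect found by Som et al.\ (2016) then requires an exponentially large signal. If instead $s/n\to\kappa>0$ and $r=n^t$, the condition holds for $t<1/(2\kappa)$ and fails for $t>1/(2\kappa)$. The unknown variance explains the difference. Including $s$ regressors costs a factor of about $Q^{-s/2}=V^{-n/2}$ in marginal likelihood. This is also the cost of multiplying $\sigma^2$ by $V$. The posterior may therefore omit many real effects and inflate $\sigma^2$ by a factor of order $V$, which raises the inclusion threshold for every other regressor.

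\section{Hierarchical and Empirical Bayesian Models: Bounded Signals}

We now consider three data-driven rules:
\begin{itemize}
\item the hyper-$g$-prior, $\pi_n(g)\propto(1+g)^{-d/2}$ with fixed $d>2$;
\item the Zellner--Siow prior, $\pi_n(g)\propto g^{-3/2}e^{-n/(2g)}$;
\item empirical Bayes, in which $h$ is a maximizer of $m(h)$ over $h\ge1$.
\end{itemize}
The last is the global version of the method of George and Foster (2000), as in Liang et al.\ (2008). Write $\bar m=\int m(1+g)\pi_n(g)\,dg$ for the first two rules and $\bar m=\max_hm(h)$ for the third. The following bounds do not require orthogonality.

\begin{lem}\label{lem:bounds}
Let $\beta_0\in\B$ and $\log Q=o(n)$. Under each of the three rules there is a constant $C$ such that the following hold with posterior probability tending to one:
\begin{itemize}
\item[(i)] $vh^{k/n}\le CV$;
\item[(ii)] $h\le Cn^2Q$;
\item[(iii)] either $h<2$ or $T_\gamma/(hv)\le2k+\sqrt n$.
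\end{itemize}
In addition, (iv) if $s\log(1+r)=o(n)$, then $\bar m\ge e^{-o(n)}$, and $v\le1+o(1)$ with posterior probability tending to one.
\end{lem}

Suppose that $r=\ltwo{\beta_0}$ is bounded and $\alpha>0$. Every subsequence has a further subsequence along which
\begin{equation}\label{eq:profile}
\frac1p\sum_{i=1}^p\delta_{\sqrt n\beta_{0i}}\Rightarrow G,\qquad
\ltwo{\beta_0}^2\to b+A,\qquad\text{where } b=\alpha\int\theta^2\,G(d\theta).
\end{equation}
Here $A\ge0$ by Fatou's lemma. The distribution $G$ describes a \emph{background} of coefficients of order $n^{-1/2}$, and $b$ is its squared norm. The number $A$ is the squared norm of the coefficients of larger order.

Let $Z\sim G*N(0,1)$ and $v_0=1+b$. Put $J(x)=x/\{2(1-x)\}$ for the Zellner--Siow prior and $J=0$ for the other two rules. Define
\begin{align*}
\Lambda(x,w,\tau)&=\frac{1+\log(v_0\tau)-v_0\tau}{2}
+\alpha E\log\Bigl\{1-w+w\sqrt x\,e^{\tau(1-x)Z^2/2}\Bigr\}-J(x),\\
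A_*&=\sup_{0<x<1,\ 0<w<1,\ \tau>0}\ \frac{2\Lambda(x,w,\tau)^+}{\tau x}\ \in[0,\infty].
\end{align*}
The variables $x$, $w$, and $\tau$ stand for $1/h$, the inclusion probability, and $1/\sigma^2$. The finiteness of $A_*$ is governed by the tail index $t_G=\sup\{t\ge0:Ee^{tZ^2}<\infty\}$.

\begin{lem}\label{lem:threshold}
Let $\alpha>0$.
\begin{itemize}
\item[(i)] If $G=\delta_0$, then $A_*=0$.
\item[(ii)] If $J=0$ and $b>0$, then $A_*\ge\alpha(1+b)^{1/\alpha}-\alpha-b>0$.
\item[(iii)] If $3v_0t_G<1$, then $A_*=\infty$.
\item[(iv)] If $3v_0t_G>1$, then $A_*<\infty$, and $\sup_{w,\tau}\Lambda^+/(\tau x)\to0$ as $x\to0$.
\end{itemize}
\end{lem}

\begin{thm}\label{thm:bounded}
Let the design be orthogonal, let $\ltwo{\beta_0}$ be bounded, and use any of the three rules. If $\alpha=0$, the posterior is consistent. If $\alpha>0$ and \eqref{eq:profile} holds with $A\ne A_*$, the posterior is consistent if and only if
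\[
A>A_*\qquad\text{or}\qquad\linf{\beta_0}\to0 .
\]
More precisely, $1/h\to0$ in posterior probability when $A>A_*$. When $A<A_*$, there is a $\delta>0$ such that $P_M(1/h>\delta\mid Y)\to1$.
\end{thm}

\subsection{Interpretations and Implications}

The example of Sparks et al.\ has $G=\delta_0$ and $A>0=A_*$, so model averaging repairs it. The repair is fragile, however. Add a background with Laplace tails and arbitrarily small squared norm $b$. Then $t_G=0$ and $A_*=\infty$, so all three posteriors are again inconsistent, whatever fixed values the large coefficients take. The tail of the background keeps $g$ bounded, and the large coefficients are shrunk along with it.

For a normal background $G=N(0,\lambda)$ we have $t_G=1/\{2(1+\lambda)\}$. Hence $A_*$ is finite if $(2-3\alpha)\lambda<1$ and infinite if $(2-3\alpha)\lambda>1$. For a compactly supported background it is always finite.

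When $3v_0t_G>1$ and $A_*>0$, the transition is discontinuous. The proof shows that a single $\delta>0$ serves for all $A\in[A_*/2,A_*)$. Thus the limiting shrinkage stays above $\delta$ as $A$ increases to $A_*$, and it is zero beyond $A_*$.

\section{Hierarchical and Empirical Bayesian Models: General Signals}

When $r\to\infty$, the full-model posterior is consistent under all three rules. Under model averaging, $\sigma^2$ may be inflated. The data mainly determine the product $h\sigma^2$, so this inflation lowers $h$. The next lemma limits how far $h$ can fall.

\begin{lem}\label{lem:h}
Let $\beta_0\in\B$ and $r\to\infty$, and assume \eqref{C1}. Under each of the three rules, $P_M(h\ge cQ/V\mid Y)\to1$ for some $c>0$. If also $\liminf s/n>0$, then $P_M(h\ge cQ\log Q/V\mid Y)\to1$ for some $c>0$.
\end{lem}

The logarithmic factor in this lemma is exactly what is needed for a necessary and sufficient condition.

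\begin{thm}\label{thm:main}
Let the design be orthogonal and use any of the three rules. The posterior is consistent on $\B$ if and only if \eqref{C1} holds and
\begin{equation}\label{C2}
\frac sn\cdot\frac{rV}{Q\log Q}\to0. \tag{C2}
\end{equation}
\end{thm}

\subsection{Interpretations and Implications}

For $r\to\infty$, condition \eqref{C2} is equivalent to $r^{2s/n-1}=o(\log r)$. It holds whenever $s\le n/2$. It fails whenever $s/n\to\kappa>1/2$, however slowly $r$ diverges. The table shows whether the posterior is consistent on $\B$ when $\alpha>0$ and $s/n\to\kappa$. The full-model column follows from Theorems~2 and~3 of Sparks et al.\ (2015) and refers to the empirical Bayes and hyper-$g$ rules.
\begin{center}
\begin{tabular}{lcc}
\hline
 & Full model & Model averaging\\
\hline
$r\to0$ & yes & yes\\
$r\to r_\infty\in(0,\infty)$, $\kappa=0$ & no & yes\\
$r\to r_\infty\in(0,\infty)$, $\kappa>0$ & no & no\\
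$r\to\infty$, $s\le n/2$ & yes & if and only if \eqref{C1}\\
$r\to\infty$, $\kappa>1/2$ & yes & no\\
\hline
\end{tabular}
\end{center}
Neither procedure is safer than the other in all cases. By Theorem~\ref{thm:any}, a failure of \eqref{C2} alone is due to the way these rules learn $g$, since a suitable constant $g_n$ avoids it. A failure of \eqref{C1} can be avoided only by changing some other part of the prior.

\section{Correlated Designs}

We finally drop orthogonality and keep only (A3). Omitted regressors can now bias the coefficients of those that are retained, and the condition becomes more restrictive.

\begin{thm}\label{thm:corr}
Use the hyper-$g$-prior or the Zellner--Siow prior. The posterior is consistent on $\B$ for every sequence of designs satisfying (A3) if and only if
\begin{equation}\label{C3}
s\log(1+r)=o(n). \tag{C3}
\end{equation}
Under \eqref{C3}, consistency also holds with the Euclidean norm in place of the sup norm.
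\end{thm}

\subsection{Interpretations and Implications}

A fixed number of fixed nonzero coefficients satisfies \eqref{C3}. The repair of the example of Sparks et al.\ therefore holds for all of their designs and for every $\alpha<1$. The sufficiency proof uses the testing method of Schwartz (1965), which Armagan et al.\ (2013) applied to linear models with $p=o(n)$.

On the other hand, \eqref{C3} can fail when $p=o(n)$, for instance if $s=p\sim n/\log n$ and $r=\sqrt p$. In that regime the full-model posterior is consistent at every $\beta_0$. Our counterexample has one strong regressor that is slightly correlated with each of many weak ones. The mechanism is the regularization-induced confounding described by Hahn et al.\ (2018), and \eqref{C3} gives the exact range in which it cannot cause inconsistency.

\section{Summary}

We have determined when model averaging with a common $g$ gives a consistent posterior for the coefficients. For orthogonal designs, some choice of $g$ succeeds exactly under \eqref{C1}, and each of the three standard data-driven choices succeeds exactly under \eqref{C1} and \eqref{C2}. For all well-conditioned designs at once, the two hierarchical priors succeed exactly under \eqref{C3}. For an individual bounded signal and an orthogonal design, the outcome is decided by the threshold $A_*$. We have not settled the critical case $A=A_*$ or the empirical Bayes rule for correlated designs, and we have considered only the beta-binomial prior on submodels.

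\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:data}]
Normal and chi-square tail bounds and the Borel--Cantelli lemma show that, almost surely for large $n$,
\begin{equation}\label{eq:En}
|S-(n-p)|\le n^{2/3},\qquad \bigl|\ltwo{Y-X\beta_0}^2-n\bigr|\le n^{2/3}.
\end{equation}
In the same way, $|e^TX\beta_0|\le\ltwo{X\beta_0}\log n$ and $\linf{\hat\beta-\beta_0}\le n^{-1/2}\log n$ for large $n$. These bounds give (i) and (ii). For (iii), the $z_i$ are independent $N(\sqrt n\beta_{0i},1)$ variables. By Hoeffding's inequality, $p^{-1}\sum_i\{\varphi(z_i)-E_0\varphi(z_i)\}\to0$ almost surely for each bounded $\varphi$. Apply this to a countable convergence-determining class of bounded continuous functions.
\end{proof}

We now fix an outcome in the event of Lemma~\ref{lem:data}. Until the proof of Theorem~\ref{thm:corr}, all arguments are deterministic given this outcome, so they apply along any subsequence. Inequalities are asserted for large $n$, and $c,C$ denote positive constants that may change from line to line. The abbreviation w.h.p.\ means ``with posterior probability tending to one.'' By Lemma~\ref{lem:data} and (A3), for all $\gamma$ and $h$,
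\begin{equation}\label{eq:basic}
v\ge R_\gamma/n\ge a,\qquad vh\ge\ltwo Y^2/n\ge cQ,\qquad T_\gamma\le\ltwo Y^2\le CnQ .
\end{equation}
For orthogonal designs these $c$ and $C$ are absolute constants. Since the priors on $\gamma$ and $g$ are proper, for every $t>0$,
\begin{equation}\label{eq:markov}
P_M(L\le t\,m(h)\mid g,Y)\le t,\qquad P_M(L\le t\,\bar m\mid Y)\le t .
\end{equation}
The second bound refers to the three rules of Section~3.

We also compare submodels that differ in one regressor, as is common in work on variable selection (e.g., Yang et al., 2016). Let the design be orthogonal and $i\in\gamma$. Put $v'=v(\gamma\setminus\{i\},h)=v+(1-1/h)z_i^2/n$. Then
\[
\frac{P_M(\gamma\mid g,Y)}{P_M(\gamma\setminus\{i\}\mid g,Y)}
=\frac{k}{p-k+1}\,h^{-1/2}\Bigl(\frac{v'}v\Bigr)^{n/2}.
\]
The inequalities $1-1/t\le\log t\le t-1$ give
\begin{equation}\label{eq:flip}
\frac1{nh}\exp\Bigl\{\frac{(1-1/h)z_i^2}{2v'}\Bigr\}
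\le\frac{P_M(\gamma\mid g,Y)}{P_M(\gamma\setminus\{i\}\mid g,Y)}
\le\frac{n\,h^{-1/2}}{p-k+1}\exp\Bigl(\frac{z_i^2}{2v}\Bigr).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
Given $(\gamma,g,Y)$, the law of $\beta_i$ is symmetric about $\mu_i=(1-1/h)\hat\beta_i1\{i\in\gamma\}$. At an index that maximizes $|\beta_{0i}|$, we have $|\mu_i-\beta_{0i}|\ge\linf{\beta_0}/h-\linf{\hat\beta-\beta_0}$ whether or not $i\in\gamma$. This proves (i), and with it the necessity in (ii).

For sufficiency, fix $\epsilon>0$. By \eqref{eq:cond}, $\linf{\beta-\mu}^2\le Cv\log n/n$ w.h.p., so $\linf{\beta-\mu}\to0$ in posterior probability. The event
\[
F=\{v\log(nh)\le n\epsilon^2/24,\ \ \linf{\beta_0}/h\le\epsilon/2\}
\]
holds w.h.p. Suppose that $|\beta_{0i}|>\epsilon$. Then $z_i^2\ge n\epsilon^2/2$, and $h\ge2$ on $F$. By \eqref{eq:flip}, adding $i$ to a submodel in $F$ that omits it multiplies its conditional probability by at least $(nh)^{-1}\exp\{n\epsilon^2/(8v)\}\ge n^2$. Hence $P_M(F,\ i\notin\gamma\mid Y)\le n^{-2}$. By a union bound, all such $i$ belong to $\gamma$ w.h.p. It follows that $\linf{\mu-\beta_0}\le\epsilon+\linf{\hat\beta-\beta_0}$ w.h.p.
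\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
The constants $c,c_1,C_1$ below depend only on $\alpha$. The submodel $\gamma_1=\{1,2\}\cup B_1$ has $R_{\gamma_1}\le2n\eta V+2\ltwo e^2\le3n\eta V$. Combine $m(h)\ge4^{-n}L(\gamma_1,h)$ with \eqref{eq:basic} and \eqref{eq:markov}. For every $h$, with conditional probability at least $1-e^{-n}$,
\begin{equation}\label{eq:upper}
v\,h^{(k-\ell-2)/n}\le C_1(\eta V+Q/h).
\end{equation}
Let $u$ be the fraction of $B_2$ that $\gamma$ omits. Since $z_i^2\ge n\beta_{0i}^2/2-(z_i-\sqrt n\beta_{0i})^2$, we have $R_\gamma/n\ge u\eta V/2-2$. Together with $R_\gamma/n\ge a$, this yields
\begin{equation}\label{eq:R}
v\ge R_\gamma/n\ge c(1+u\eta V).
\end{equation}

Suppose that $h\ge r$ and $u\le a/2$. We show that \eqref{eq:upper} fails. Put
\[
t=\{(1-u)|B_2|-\ell-2\}/n\le(k-\ell-2)/n .
\]
Because $Q^{(\ell+2)/n}\le3$, we have $Q^t\ge V^{1-u}/9$, which tends to infinity uniformly in $u$. In particular $0<t\le1-a$. By \eqref{eq:basic} and \eqref{eq:R},
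\[
vh^t=v^{1-t}(vh)^t\ge c_1(1+u\eta V)^aV^{1-u}.
\]
Concavity in $u$ on $[0,a/2]$ gives
\[
a\log(1+u\eta V)\ge2u\log(1+a\eta V/2)\ge u\log V ,
\]
so $vh^t\ge c_1V$. Choose $\eta<c_1/(2C_1)$. Then $vh^t>2C_1\eta V$. Also $vh^t\ge c(Q/h)r^t>2C_1Q/h$, because $r^t\ge(Q/2)^{t/2}\to\infty$. Averaging these two bounds contradicts \eqref{eq:upper}.

Thus, for $h\ge r$, inequality \eqref{eq:upper} forces $u>a/2$. The lemma follows from \eqref{eq:R} and $p-k\ge u|B_2|\ge us/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Assume \eqref{C1}. Choose $\rho_n\to\infty$ with $\rho_n\le n$ and $\rho_nV\log(nQ)=o(n)$, and take $h=\rho_nQ$. The support $\gamma_0$ of $\beta_0$ has $R_{\gamma_0}\le\ltwo e^2$, so $v(\gamma_0,h)\le C$ and $m(h)\ge(C\rho_nV)^{-n/2}$. By \eqref{eq:markov}, $v\le C\rho_nV$ w.h.p. Since $r/h\to0$, Lemma~\ref{lem:crit}(ii) gives consistency.

Now suppose that $V\log(nQ)\ge\delta n$ along a subsequence, for some $\delta>0$. We define $\beta_0$ along a further subsequence and choose it arbitrarily in $\B$ elsewhere. Since $V\le Q^{1-a}$, we must have $Q\ge n$ for large $n$, and therefore $V\log Q\ge\delta n/2$. In both cases below, $\beta_{01}\ge r/2$ and $\beta_{02}=\epsilon\le1/4$. Lemma~\ref{lem:crit}(i) then gives the required bound for $h<r$. It remains to show that $P_M(2\in\gamma\mid g,Y)\to0$ uniformly over $h\ge r$.

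\emph{Case 1: $\log Q\ge\delta'n$ along a further subsequence, for some $\delta'>0$.} Take $\beta_0=(\sqrt{r^2-\epsilon^2},\epsilon,0,\ldots,0)^T$. We have $z_2^2\le2n\epsilon^2$ and $v\ge a$. Summing \eqref{eq:flip} over the submodels that contain $2$ gives
\[
P_M(2\in\gamma\mid g,Y)\le nr^{-1/2}e^{n\epsilon^2/a}.
\]
This tends to zero if $\epsilon^2<a\delta'/4$.

\emph{Case 2: $\log Q=o(n)$.} Then $V\to\infty$, and we take the vector \eqref{eq:vector} with the $\eta$ of Lemma~\ref{lem:absorb}. Note that $n/s=\log Q/\log V\le\log Q$. On the event of that lemma, the upper bound in \eqref{eq:flip} for $i=2$ is at most
\[
\frac{n}{c_0s}\,r^{-1/2}\exp\Bigl(\frac{n\epsilon^2}{c_0V}\Bigr)
\le C(\log Q)\,Q^{-1/4+2\epsilon^2/(c_0\delta)} .
\]
This tends to zero if $\epsilon^2<c_0\delta/8$. Summing over submodels completes the proof.
\end{proof}

Two further facts are needed for the data-driven rules. First, both hyperpriors give mass at least $cH^{-C}e^{-n/(2H)}$ to $[H,2H]$ when $H\ge2$. Hence, for all three rules and every $\gamma$,
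\begin{equation}\label{eq:mbar}
\bar m\ge cH^{-C}e^{-n/(2H)}\,\pi(\gamma)\inf_{H\le g\le2H}L(\gamma,1+g).
\end{equation}
Second, let $W(\gamma,h)=\pi_n(h-1)L(\gamma,h)$ for the hierarchical rules and $W=L$ for empirical Bayes. The form of $v$ and of the two densities gives
\begin{align}
W(\gamma,2h)/W(\gamma,h)&\ge c\,2^{-k/2}\exp\{T_\gamma/(4hv)\} &&(h\ge2),\label{eq:double}\\
W(\gamma,h/2)/W(\gamma,h)&\ge 2^{k/2}\exp\{-T_\gamma/(2hv)-2n/h\} &&(h\ge4).\label{eq:halve}
\end{align}
If one of these ratios is at least $K$ throughout a set $F$ of pairs $(\gamma,h)$, then
\begin{equation}\label{eq:compare}
P_M(F\mid Y)\le2/K .
\end{equation}
For a hyperprior this follows by a change of variable. For empirical Bayes it follows because $m$ is no larger at $2h$ or $h/2$ than at its maximizer $h$.

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
(i) Apply \eqref{eq:mbar} to the support $\gamma_0$ with $H=Q$. There $v\le C$ and $h^{k/n}\le3V$, so $\bar m\ge(CV)^{-n/2}$. Now use \eqref{eq:markov}.

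(ii) Let $H=n\ltwo Y^2/S$, so that $n\le H\le CnQ$. For $h\ge H$ we have $T_\gamma/h\le R_\gamma/n$. Thus
\[
\frac{\partial\log L}{\partial\log h}=-\frac k2+\frac{T_\gamma}{2hv}<0\qquad(k\ge1),
\]
while $L$ is constant in $h$ for $k=0$. The maximum of $m$ is therefore attained, and every maximizer is at most $H$. For the hierarchical rules, note that $v^{-n/2}$ varies by a factor of at most $e^{1/2}$ over $h\ge H$. Consequently, uniformly in $\gamma$,
\[
P_M(g>nH\mid\gamma,Y)\le\frac{e^{1/2}\,\pi_n(g>nH)}{\pi_n(H\le g\le2H)}\le Cn^{-c}.
\]

(iii) Where the assertion fails, the right side of \eqref{eq:double} is at least $ce^{\sqrt n/4}$. Apply \eqref{eq:compare}.

(iv) It suffices to consider subsequences on which $r\to0$ or $\liminf r>0$. In the first case the empty submodel gives $\bar m\ge(p+1)^{-1}(\ltwo Y^2/n)^{-n/2}=e^{-o(n)}$. In the second, $s=o(n)$ and $s\log Q=o(n)$. Apply \eqref{eq:mbar} to $\gamma_0$ with $H=nQ/s$. There
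\[
v\le\ltwo e^2/n+Cs/n\to1,\qquad h^{k/n}\le(3nQ/s)^{s/n}\to1,\qquad
\log\pi(\gamma_0)=o(n).
\]
So again $\bar m\ge e^{-o(n)}$. The bound on $v$ follows from \eqref{eq:markov}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Define
\[
f(z)=f(z;x,w,\tau)=\log\{(1-w)e^{-\tau(1-x)z^2/2}+w\sqrt x\}\le0 .
\]
Since $\alpha EZ^2=\alpha+b$,
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{1+\log(v_0\tau)}2-\frac\tau2\{1-\alpha+x(\alpha+b)\}+\alpha Ef(Z)-J(x).
\end{equation}
We have $f\ge\log(1-w)-\tau z^2/2$ and $f\ge\log(w\sqrt x)$. By dominated convergence, and by Fatou's lemma at $(x,w)=(0,1)$, $\Lambda$ extends continuously to a map from $[0,1]^2\times(0,\infty)$ into $[-\infty,\infty)$. At $x=0$,
\begin{equation}\label{eq:zero}
\Lambda(0,w,\tau)=\tfrac12\{1+\log(v_0\tau)-v_0\tau\}+\alpha\log(1-w)\le0,
\end{equation}
with equality exactly when $w=0$ and $\tau=1/v_0$.

(i) For $G=\delta_0$ we have $\Lambda+J=-(1-\alpha)K_1-\alpha K_2\le0$. Here $K_1$ and $K_2$ are the Kullback--Leibler divergences from $N(0,1)$ to $N(0,1/\tau)$ and to $(1-w)N(0,1/\tau)+wN(0,1/(\tau x))$, respectively.

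(ii) For $A\ge0$, take $w=1$, $\tau=1$, and $x=\alpha/(\alpha+b+A)$. Then
\[
2\Lambda-A\tau x=\log(1+b)-\alpha\log\{1+(b+A)/\alpha\}.
\]
This is positive for $A<\alpha(1+b)^{1/\alpha}-\alpha-b$, and continuity allows us to move $w$ below $1$. The bound is positive by Bernoulli's inequality.

(iii) Take $\tau=1/v_0$ and $t\in(t_G,\tau/3)$. There are arbitrarily large $y$ with $P(Z^2>y)\ge e^{-ty}$, since otherwise $t_G\ge t$. For such $y$, put $x=w=e^{-ty}$. On $\{Z^2>y\}$, the logarithm in the definition of $\Lambda$ is at least $y\{\tau(1-x)-3t\}/2\ge cy$. Elsewhere it is at least $\log(1-w)\ge-2w$. Since $J(x)\le x$, we obtain $\Lambda/x\ge\alpha(cy-2)-1\to\infty$.

(iv) By \eqref{eq:Lambda}, $2\Lambda\le1+\log(v_0\tau)-(1-\alpha)\tau$. Hence $\Lambda$ is bounded above, and on $\{\Lambda>0\}$ the variable $\tau$ lies in a compact subset of $(0,\infty)$. It is therefore enough to show that $\Lambda/x\to0$ along any sequence of points with $x\to0$ and $\Lambda>0$. By continuity and \eqref{eq:zero}, such a sequence has $w\to0$ and $\tau\to1/v_0$. Choose $q\in(2/3,1)$ with $q/(2v_0)<t_G$. For $w\le1/2$ and $y\ge0$ we have $\log(1-w+y)\le-w+(2y)^q/q$. Since $Ee^{q\tau Z^2/2}$ is eventually bounded,
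\[
\Lambda\le\alpha\bigl(-w+Cw^qx^{q/2}\bigr)\le Cx^{q/\{2(1-q)\}}=o(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Take $s=p$. By Lemmas~\ref{lem:crit} and~\ref{lem:bounds}, consistency is equivalent to $\linf{\beta_0}/h\to0$ in posterior probability.

If $\alpha=0$, Lemma~\ref{lem:bounds}(iv) gives $v\le1+o(1)$ w.h.p. Since $v\ge S/n+\ltwo{\hat\beta}^2/h$ and $S/n\to1$, it follows that $(\linf{\hat\beta}/h)^2\le\ltwo{\hat\beta}^2/h\to0$ in posterior probability. Lemma~\ref{lem:data}(ii) now gives consistency.

Let $\alpha>0$. It suffices to prove the two assertions about $x=1/h$, which we do by Laplace's method. With $f$ as in the preceding proof, put
\[
\Psi_n(x,w,\tau)=\frac{1+\log(v_0\tau)}2-\frac{\tau(S+x\ltwo z^2)}{2n}+\frac1n\sum_{i=1}^pf(z_i).
\]
Sum over $\gamma$ before integrating over $w$ and $\tau=1/\sigma^2$. This shows that $m(1/x)$ equals, up to a factor free of $x$,
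\[
I_n(x)=\int_0^\infty\!\!\int_0^1e^{n\Psi_n(x,w,\tau)}\,dw\,\frac{d\tau}\tau .
\]
The integrand is proportional to the posterior density of $(w,\tau)$ given $x$. Since $a\le v\le C$, \eqref{eq:cond} provides a compact interval $K\subset(0,\infty)$ such that $\{\tau\in K\}$ contributes at least half of $I_n(x)$, for every $x$.

Let $\Phi=\Lambda-A\tau x/2$, and write $\pi_n$ also for the prior law of $x$. We claim that, for every closed interval $F\subseteq[0,1]$,
\begin{equation}\label{eq:laplace}
\liminf\frac1n\log\int I_n\,d\pi_n\ge\sup\Phi,\qquad
\limsup\frac1n\log\int_FI_n\,d\pi_n\le\max_{F\times[0,1]\times K}\Phi .
\end{equation}
For empirical Bayes, the claim is the same with the integrals against $\pi_n$ replaced by suprema over $x$.

By Lemma~\ref{lem:data}, $\ltwo z^2/n\to\alpha+b+A$, and the empirical law of the $z_i$ converges to that of $Z$. Averages of a bounded, jointly continuous function of $(z,x,w,\tau)$ therefore converge uniformly over compact sets of parameters. Near a point with $x,w\in(0,1)$ the function $f$ is bounded, so by \eqref{eq:Lambda}, $\Psi_n\to\Phi+J$ uniformly there. Each neighborhood of such an $x$ has prior mass at least $e^{-nJ(x)-o(n)}$. As $\Phi$ is continuous, the first bound in \eqref{eq:laplace} follows.

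For the second bound, replace $f$ by $\max(f,-j)$, where $j\ge2$. This increases $\Psi_n$, and the resulting function converges uniformly on $F\times[0,1]\times K$ to a continuous limit $\Psi^{(j)}$. Moreover,
\[
\int e^{n(1-1/j)J}\,d\pi_n\le\sqrt j,
\]
because $2nJ=n/g$ is $\chi^2_1$ under the Zellner--Siow prior and $J=0$ otherwise. The limit superior in \eqref{eq:laplace} is thus at most the maximum of $\Psi^{(j)}-(1-1/j)J$ over $F\times[0,1]\times K$. These functions are upper semicontinuous and decrease to $\Phi$, so their maxima over this compact set decrease to that of $\Phi$. This proves \eqref{eq:laplace}. The same two arguments, with $J=0$, apply to suprema.

It follows that $P_M(x\in F\mid Y)\to0$ whenever $\max_{F\times[0,1]\times K}\Phi<\sup\Phi$. By \eqref{eq:zero}, $\sup\Phi\ge0$.

\emph{Case 1: $A>A_*$.} For any $\delta>0$, on $[\delta,1]\times[0,1]\times K$ we have $\Phi\le-(A-A_*)\delta(\min K)/2<0$. Hence $x\to0$ in posterior probability.

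\emph{Case 2: $A<A_*$.} Now $\sup\Phi>0$, whereas $\Phi\le0$ at $x=0$. By continuity and compactness, $\max_{[0,\delta]\times[0,1]\times K}\Phi<\sup\Phi$ for some $\delta>0$. Hence $x>\delta$ w.h.p.

If $3v_0t_G>1$ in Case~2, then Lemma~\ref{lem:threshold}(iv) gives one $\delta$ such that $\Phi\le0$ on $\{x\le\delta\}$ for all $A\ge A_*/2$. This is the uniformity stated in Section~3.1.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
Condition \eqref{C1} implies $\log Q=o(n)$, so we may work on the events of Lemma~\ref{lem:bounds}. There $v\le CV$, and \eqref{eq:basic} gives $h\ge cQ/V\ge cQ^a\to\infty$. Also $T_\gamma\ge\ltwo Y^2-nv\ge cnQ$. Use parts (iii) and (i) of Lemma~\ref{lem:bounds}, followed by $th^{-t}\le1/\log h$ for $t\ge0$:
\[
\frac{cQ}h\le v\Bigl(\frac{2k}n+\frac1{\sqrt n}\Bigr)
\le CV\Bigl(\frac{2k}nh^{-k/n}+\frac1{\sqrt n}\Bigr)
\le CV\Bigl(\frac1{\log Q}+\frac1{\sqrt n}\Bigr).
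\]
By \eqref{C1}, $V\le n$. If $\liminf s/n>0$, it follows that $\log Q=O(\log n)$, and the term $1/\sqrt n$ is negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition \eqref{C1} is necessary by Theorem~\ref{thm:any}, so assume it. By Lemmas~\ref{lem:crit} and~\ref{lem:bounds}, consistency is then equivalent to $\linf{\beta_0}/h\to0$ in posterior probability. In both directions we may pass to a subsequence on which $s/n\to\kappa$ and $r\to r_\infty\in[0,\infty]$. For necessity, we first arrange that the expression in \eqref{C2} is at least some $\delta>0$ along it.

\emph{Case 1: $r_\infty=0$.} Then \eqref{C2} holds, and $\linf{\beta_0}/h\le r\to0$.

\emph{Case 2: $0<r_\infty<\infty$.} Here \eqref{C2} holds exactly when $\kappa=0$. If $\kappa=0$, then either $\alpha=0$, or \eqref{eq:profile} holds with $G=\delta_0$ and $A=r_\infty^2>0=A_*$. Theorem~\ref{thm:bounded} gives consistency.

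If $\kappa>0$, choose $\lambda>0$ with $2\kappa\lambda^2<r_\infty^2$. Set $\beta_{0i}=\lambda n^{-1/2}\log(s/i)$ for $i<s$ and $\beta_{0i}=0$ for $i>s$, and choose $\beta_{0s}$ so that $\ltwo{\beta_0}=r$. Then $\beta_{0s}^2\to r_\infty^2-2\kappa\lambda^2>0$. The limit $G$ has an exponential component of weight $\kappa/\alpha$, so $t_G=0$ and $A_*=\infty$. Theorem~\ref{thm:bounded} gives inconsistency.

\emph{Case 3: $r_\infty=\infty$ and \eqref{C2} holds.} Apply Lemma~\ref{lem:h}. If $\kappa=0$, then $r/h\le CQ^{s/n-1/2}\to0$ w.h.p. If $\kappa>0$, then $r/h\le CrV/(Q\log Q)\to0$ w.h.p. In either case the posterior is consistent.

\emph{Case 4: $r_\infty=\infty$ and the expression in \eqref{C2} is at least $\delta$.} Then $rV\ge\delta Q\log Q$, so $V\to\infty$. Take the vector \eqref{eq:vector} with $\epsilon=1$ and the $\eta$ of Lemma~\ref{lem:absorb}. For a constant $K\ge1$, let
\[
F=\{h>Kr,\ \ c_0V\le v\le CV\}.
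\]
By Lemmas~\ref{lem:absorb} and~\ref{lem:bounds}(i), $P_M(h>Kr\mid Y)=P_M(F\mid Y)+o(1)$. A submodel that omits at least half of $B_1$ has $v\ge r^2/8-2$, by the argument preceding \eqref{eq:R}. Since $V=o(r^2)$, we have $k\ge\ell/2$ on $F$. Also, on $F$,
\[
\frac{T_\gamma}{hv}\le\frac{CnQ}{KrV}\le\frac{C\ell}{K\delta},\qquad \frac nh\le\frac nr=o(\ell).
\]
For $K$ large enough, the right side of \eqref{eq:halve} is therefore at least $e^{c\ell}\to\infty$ on $F$. By \eqref{eq:compare}, $h\le Kr$ w.h.p. Thus $\linf{\beta_0}/h\ge1/(2K)$ w.h.p., and the posterior is inconsistent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
\emph{Sufficiency.} Assume \eqref{C3}, which implies $\log Q=o(n)$. Let $f_{\beta,\sigma}$ be the density of $Y$, let $f_0=f_{\beta_0,1}$, and let $\Pi$ be the prior measure of $(\beta,\sigma^2)$. By Stirling's formula and Lemma~\ref{lem:bounds}(iv),
\begin{equation}\label{eq:denom}
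\int\frac{f_{\beta,\sigma}}{f_0}(Y)\,d\Pi
=\Gamma(n/2)(n/2)^{-n/2}\exp(\ltwo e^2/2)\,\bar m\ge e^{-o(n)} .
\end{equation}
By the same lemma, \eqref{eq:basic}, and \eqref{eq:cond}, we have $a/2\le\sigma^2\le2$ w.h.p. Fix $\epsilon\in(0,1)$ and let
\[
U=\{(\beta,\sigma^2):\ \ltwo{X(\beta-\beta_0)}^2>n\epsilon,\ \ a/2\le\sigma^2\le2\}.
\]
Then $\Pi(U)\le\log(4/a)$.

Let $E_n$ be the set of $Y$ that satisfy \eqref{eq:En}. We claim that $P_{\beta,\sigma}(E_n)\le e^{-cn}$ uniformly on $U$. If $|\sigma^2-1|>\epsilon/4$, this follows from $S\sim\sigma^2\chi^2_{n-p}$. Otherwise, $\ltwo{Y-X\beta_0}^2$ is stochastically at least $\sum_{i=1}^n(\sqrt\epsilon+\sigma\xi_i)^2$, with independent standard normal $\xi_i$. This sum has mean at least $n(1+3\epsilon/4)$, and Chernoff's bound proves the claim. By Fubini's theorem,
\[
E_0\Bigl[1_{E_n}\int_U\frac{f_{\beta,\sigma}}{f_0}(Y)\,d\Pi\Bigr]\le Ce^{-cn}.
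\]
Almost surely $E_n$ holds for large $n$. By Markov's inequality and the Borel--Cantelli lemma, the integral over $U$ is therefore eventually at most $e^{-cn/2}$, almost surely. With \eqref{eq:denom}, this gives $P_M(U\mid Y)\to0$. Assumption (A3) now yields consistency in the Euclidean norm, and hence in the sup norm.

\emph{Necessity.} Suppose that $s\log(1+r)\ge\delta n$ along a subsequence, where $0<\delta\le1$. If $r$ is bounded along a further subsequence, then $r$ and $s/n$ are bounded away from zero along it, and \eqref{C2} fails. If $\log Q\ne o(n)$, then \eqref{C1} fails. In either case Theorem~\ref{thm:main} provides a counterexample with an orthogonal design. We may thus assume that $r\to\infty$, $\log Q=o(n)$, and $s\log Q\ge\delta n$. In particular $s\to\infty$.

Fix $\rho\in(0,1)$ and $\eta=\delta/10$. Let $q_1,\ldots,q_p$ be orthonormal vectors in $\mathbb R^n$, and put $u=(s-1)^{-1/2}\sum_{i=2}^sq_i$. Let the first column of $X$ be $\sqrt n(q_1+\rho u)$ and the $i$th column be $\sqrt n\,q_i$ for $i\ge2$. The singular values of $X/\sqrt n$ lie in $[1-\rho,1+\rho]$, so (A3) holds. Set
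\[
\beta_{01}=\sqrt{r^2-\eta^2},\qquad \beta_{0i}=\eta/\sqrt{s-1}\quad(2\le i\le s),\qquad\beta_{0i}=0\quad(i>s).
\]
The submodel $\{1\}$ has residual sum of squares at most $(\sqrt n\,\eta+\ltwo e)^2$. Applying \eqref{eq:mbar} to it with $H=nQ$ gives $\bar m\ge e^{-o(n)}(1+\eta)^{-n}$. By \eqref{eq:markov}, w.h.p.,
\begin{equation}\label{eq:small}
vh^{k/n}\le e^{3\eta}.
\end{equation}
On this event, \eqref{eq:basic} gives $h\ge cQ$ and $k\le k_n$, where $k_n=\lceil Cn/\log Q\rceil=o(n)$.

Let $\tilde P_\gamma$ be the projection onto the span of $X\beta_0$ and the columns of $X_\gamma$. There are $e^{o(n)}$ submodels of size at most $k_n$, and $P(\chi^2_{k_n+1}>tn)\le2^{(k_n+1)/2}e^{-tn/4}$ for each $t>0$. Hence, almost surely,
\begin{equation}\label{eq:proj}
\max_{|\gamma|\le k_n}\ltwo{\tilde P_\gamma e}^2=o(n).
\end{equation}
For these submodels, $nv\ge R_\gamma\ge\ltwo e^2-\ltwo{\tilde P_\gamma e}^2=n-o(n)$. Substituting in \eqref{eq:small}, we obtain
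\[
k\le4\eta n/\log Q\le4\eta s/\delta\le(s-1)/2 .
\]
Thus, w.h.p., the fraction $\omega$ of $\{2,\ldots,s\}$ that $\gamma$ omits is at least $1/2$.

If $1\notin\gamma$, then $|\beta_1-\beta_{01}|=\beta_{01}\to\infty$. If $1\in\gamma$, let $u'$ be the part of $u$ on the omitted indices, so that $\ltwo{u'}^2=\omega$. The component of the first column orthogonal to the other included columns is $\sqrt n(q_1+\rho u')$. Regressing $Y$ on this component and using \eqref{eq:proj}, we find, uniformly over these submodels,
\[
(\hat\beta_\gamma)_1=\beta_{01}+\frac{\eta\rho\,\omega}{1+\rho^2\omega}+o(1)\ge\beta_{01}+\frac{\eta\rho}3+o(1).
\]
The shrinkage in \eqref{eq:cond} is $(\hat\beta_\gamma)_1/h=O(r/Q)=o(1)$, and the conditional law of $\beta_1$ is symmetric about its center. Therefore, along the subsequence,
\[
\liminf P_M(|\beta_1-\beta_{01}|>\eta\rho/4\mid Y)\ge1/2\quad\text{a.s.}(P_0),
\]
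and the posterior is inconsistent.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Armagan, A., Dunson, D.~B., Lee, J., Bajwa, W.~U., and Strawn, N. (2013). Posterior consistency in linear models under shrinkage priors. \emph{Biometrika}, 100.
\item Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Annals of Statistics}, 43.
\item Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: posterior concentration for possibly sparse sequences. \emph{Annals of Statistics}, 40.
\item George, E.~I. and Foster, D.~P. (2000). Calibration and empirical Bayes variable selection. \emph{Biometrika}, 87.
\item Hahn, P.~R., Carvalho, C.~M., Puelz, D., and He, J. (2018). Regularization and confounding in linear regression for treatment effect estimation. \emph{Bayesian Analysis}, 13.
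\item Li, Y. and Clyde, M.~A. (2018). Mixtures of $g$-priors in generalized linear models. \emph{Journal of the American Statistical Association}, 113. arXiv:1503.06913.
\item Liang, F., Paulo, R., Molina, G., Clyde, M.~A., and Berger, J.~O. (2008). Mixtures of $g$ priors for Bayesian variable selection. \emph{Journal of the American Statistical Association}, 103.
\item Moreno, E., Gir\'on, J., and Casella, G. (2015). Posterior model consistency in variable selection as the model dimension grows. \emph{Statistical Science}, 30. arXiv:1507.08041.
\item Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4.
\item Scott, J.~G. and Berger, J.~O. (2010). Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. \emph{Annals of Statistics}, 38.
\item Shang, Z. and Clayton, M.~K. (2011). Consistency of Bayesian linear model selection with a growing number of parameters. \emph{Journal of Statistical Planning and Inference}, 141. arXiv:1102.0826.
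\item Som, A., Hans, C.~M., and MacEachern, S.~N. (2016). A conditional Lindley paradox in Bayesian linear models. \emph{Biometrika}, 103. See also arXiv:1406.6419.
\item Sparks, D.~K., Khare, K., and Ghosh, M. (2015). Necessary and sufficient conditions for high-dimensional posterior consistency under $g$-priors. \emph{Bayesian Analysis}, 10, 627--664. arXiv:1509.01060.
\item Yang, Y., Wainwright, M.~J., and Jordan, M.~I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Annals of Statistics}, 44.
\item Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In \emph{Bayesian Inference and Decision Techniques}. North-Holland.
\item Zellner, A. and Siow, A. (1980). Posterior odds ratios for selected regression hypotheses. In \emph{Bayesian Statistics}. Valencia University Press.
\end{list}

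\end{document}
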